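\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\K}{\mathbb{K}_\epsilon}
\newcommand{\T}{^{\rm T}}

\title{A short global and local analysis of adaptive Newton-CG methods\\
under H\"older continuity of the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give one short proof of the iteration complexity
$\mathcal O\big(\Delta_fH_f^{1/(1+\nu)}\epsilon^{-(2+\nu)/(1+\nu)}\big)$ for both adaptive
Newton-CG methods of Zeng, Zhang and He, applied to a nonconvex function $f$ on $\mathbb R^n$
with $(H_f,\nu)$-H\"older continuous Hessian. The algorithms and assumptions are theirs, and for
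every such $f$ the bound holds even with $o$ in place of $\mathcal O$. The proof charges the
iterations that make little progress in $f$ to the eigenvalues of a single Hessian. This replaces
the original case analysis, which depends on a false summation lemma. We also obtain a
nonasymptotic bound with a factor $\min\{n,\log\log(1/\epsilon)\}$, and an example shows that no
bound uniform in $f$ and $n$ can omit this factor. The local superlinear rates follow from one
contraction inequality.
\end{abstract}

\section{Introduction}
We study second-order methods for
\begin{equation}\label{prob}
\min_{x\in\mathbb R^n}f(x),
\end{equation}
with $f$ possibly nonconvex and $\nabla^2f$ H\"older continuous of exponent $\nu\in(0,1]$ and
modulus $H_f$. The cost of a method is the number of iterations it takes to reach
$\|\nabla f(x)\|\le\epsilon$.

\citet{ZZH} introduced two Newton-conjugate gradient (Newton-CG) methods for \eqref{prob}, one that
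uses $\nu$ and a universal one that does not. Each solves a single linear system per iteration,
damped by a power of the current gradient norm. Their main result (Theorems~1 and~3 there) says
that both methods need
\begin{equation}\label{main}
\mathcal O\Big(\Delta_fH_f^{\frac1{1+\nu}}\epsilon^{-\frac{2+\nu}{1+\nu}}\Big)
\end{equation}
iterations, where $\Delta_f$ is the initial gap in function value. With few exceptions, an
iteration either decreases $f$ sufficiently or halves the gradient norm. This gives \eqref{main}
up to a factor $\log(1/\epsilon)$, and the difficulty is to remove that factor.

The original proof does so separately for each method, through nested partitions of the
iterations and a summation lemma \citep[Lemma~10]{ZZH}. The lemma asserts that $\sum_iz_i^p\le M$
implies $\sum_i\ln(z_i/c)\le\max\{M/p,M/q\}/(ec^q)$, for arbitrary positive data. It is false when
$q<p$: for a single term $z_1=ec$ and $M=z_1^p$, the left side is $1$, while the right side tends
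to $0$ with $c$. The negative curvature steps are handled there with $(p,q)=(2,1)$ and $(2,1/2)$,
so a different argument is needed.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove \eqref{main} for both methods at once from three lemmas (Theorem~\ref{thm:global}).
Two of them are routine estimates for one step. The third shows that a long run of halving steps
with little descent requires one Hessian to have eigenvalues at many different scales. We need no
inexact Lipschitz inequality and no case-by-case bounds on the growth of the gradient. The only
result we quote is the output guarantee of capped CG.
\item We settle how uniform \eqref{main} can be. For each problem it holds with constant $1$ once
$\epsilon$ is small enough. For all $\epsilon\le1$ it holds with an extra factor of order
$\min\{n,\log\log(1/\epsilon)\}$ and an additive polylogarithmic term. The stronger reading of
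\eqref{main}, in which both the constant and the range of $\epsilon$ depend only on bounds for $f$
and its derivatives, is false (Proposition~\ref{prop:sharp}).
\item We recover the two local rates of \citet[Theorems~2 and~4]{ZZH} without a capture theorem
(Theorem~\ref{thm:local}).
\end{itemize}

\noindent\textbf{Related literature.} We list the closest results and the ideas taken from them.

\paragraph{\it The Lipschitz-Hessian regime.}
The rate $\epsilon^{-3/2}$ goes back to cubic regularization \citep{NP}. \citet{ROW} introduced
capped CG and reached this rate with fixed damping. For gradient-based damping, sorting the
iterations by whether the gradient norm drops by a fixed factor is a device of \citet{Mis} and
\citet{GJT}; the latter obtain $\mathcal O(\epsilon^{-3/2}\log(1/\epsilon))$ for nonconvex $f$.
Closest to our argument is that of \citet{Zhou}, who observed that the gradient norm falls
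superlinearly along steps with little descent. They reduce the extra factor to
$\log\log(1/\epsilon)$, and remove it by damping with the smallest gradient norm seen so far.
Step~3 in the proof of Lemma~\ref{lem:block} is a version of their observation. To our knowledge,
the eigenvalue count and the lower bound are new.

\paragraph{\it The H\"older-Hessian regime.}
The order \eqref{main} is optimal for a wide class of methods \citep{CGT}. Other algorithms attain
it by cubic regularization \citep{GN}, by Newton-CG with $\epsilon$-dependent damping \citep{HHL},
and by trust regions with exact subproblem solves \citep{Sir}. Our Lemmas~\ref{lem:step}
and~\ref{lem:slow} condense line-search estimates of the kind found in \citet{HHL} and \citet{ZZH},
and are proved here in full. The passage from $\mathcal O$ to $o$ follows an idea of \citet{GST}.
Building a hard function along the trajectory of a method is the technique of \citet{CGT}.

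\medskip\noindent\textbf{Organization.} Section~\ref{sec:pre} fixes the assumptions.
Section~\ref{sec:alg} recalls the methods and states the results, and Section~\ref{sec:con}
concludes. The proofs are in Appendix~\ref{app:proofs}, and the facts about capped CG are in
Appendix~\ref{app:cg}.

\medskip\noindent\textbf{Notations.} Norms are Euclidean or spectral, $B_\delta(x)$ is a closed
ball, and $\log$ has base $2$. For iterates $x^k$ we write $g_k=\nabla f(x^k)$,
$H_k=\nabla^2f(x^k)$ and $s^k=x^{k+1}-x^k$. The letters $c$ and $C$ denote positive constants,
not always the same, that depend only on $\nu$ and the inputs $\eta,\theta,\gamma_0$.

\section{Preliminaries and basic assumptions}\label{sec:pre}
Throughout, $f\in\mathcal C^2$ satisfies the two assumptions of \citet{ZZH}.

\begin{assumption}\label{as:1}
The set $\mathscr L=\{x:f(x)\le f(x^0)\}$ is compact.
\end{assumption}

Fix bounds $f\ge f_{\rm low}$, $\|\nabla f\|\le U_g$ and $\|\nabla^2f\|\le U_H$ on $\mathscr L$,
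and put $\Delta_f=f(x^0)-f_{\rm low}$. Let $\mathcal X$ consist of the points within distance
$r_d=\max\{1.1,1.1U_g,U_H\}$ of $\mathscr L$.

\begin{assumption}\label{as:2}
There are $\nu\in(0,1]$ and $H_f\ge1$ with $\|\nabla^2f(y)-\nabla^2f(x)\|\le H_f\|y-x\|^\nu$ for all
$x,y\in\mathcal X$.
\end{assumption}

For $s\ne0$, consider the normalized Taylor errors
\begin{align*}
\mathcal H_0(x;s)&=2\big|f(x+s)-f(x)-\nabla f(x)\T s-\tfrac12s\T\nabla^2f(x)s\big|\big/\|s\|^{2+\nu},\\
\mathcal H_1(x;s)&=\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\big/\|s\|^{1+\nu}.
\end{align*}
By Taylor's formula, both are at most $H_f$ when the segment $[x,x+s]$ lies in $\mathcal X$.

\section{Two adaptive regularized Newton-CG methods}\label{sec:alg}
\subsection{Algorithm framework}
We present Algorithms~1 and~2 of \citet{ZZH} together. The inputs are $x^0$, $\gamma_0\ge1$ and
$\eta,\theta\in(0,1)$. Algorithm~1 takes $p=\nu/(1+\nu)$. Algorithm~2 takes $p=1/2$ and requires
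$\eta\le1/2$. As long as $g_k\neq0$, iteration $k$ has three parts.

\medskip\noindent\emph{Direction.} Capped CG is applied to $(H_k+2\varepsilon_kI)d=-g_k$ with
accuracy $\zeta_k$, where
\[
\varepsilon_k=\gamma_k^{1-p}\|g_k\|^p,\qquad \zeta_k=\min\{1/2,\|g_k\|^p\}.
\]
It yields an approximate solution (type SOL) or, after rescaling, a direction of negative
curvature (type NC). By Appendix~\ref{app:cg}, this vector $d^k\ne0$ satisfies
\begin{align}
\text{SOL:}\quad&-g_k\T d^k=(d^k)\T(H_k+2\varepsilon_kI)d^k\ge\varepsilon_k\|d^k\|^2,\quad
\|(H_k+2\varepsilon_kI)d^k+g_k\|\le\tfrac12\zeta_k\varepsilon_k\|d^k\|;\label{sol}\\
\text{NC:}\quad&g_k\T d^k\le0,\quad (d^k)\T H_kd^k=-\|d^k\|^3,\quad\|d^k\|\ge\varepsilon_k.\label{nc}
\end{align}

\noindent\emph{Step.} The new iterate is $x^k+\alpha_kd^k$, where $\alpha_k$ is the largest
$t\in\{1,\theta,\theta^2,\dots\}$ that passes the test
\begin{equation}\label{test}
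f(x^k)-f(x^k+td^k)>
\begin{cases}\eta t\varepsilon_k\|d^k\|^2&\text{(SOL)},\\ \frac\eta2t^2\|d^k\|^3&\text{(NC)}.\end{cases}
\end{equation}
Algorithm~2 has one shortcut: for type SOL it takes $\alpha_k=1$ without the test if
$f(x^k+d^k)\le f(x^k)$ and $\|\nabla f(x^k+d^k)\|\le\|g_k\|/2$.

We call step $k$ \emph{fast} if $\|g_{k+1}\|\le\|g_k\|/2$ and \emph{slow} otherwise. It is
\emph{certified} if \eqref{test} holds at $t=\alpha_k$, and it is a \emph{full Newton step} if it
has type SOL and $\alpha_k=1$. Only a shortcut can be uncertified, so slow steps are certified.

\medskip\noindent\emph{Update.} Algorithm~1 sets $\gamma_{k+1}=\max\{\gamma_k,\sigma_k\}$, where
$\sigma_k$ is read from the table
\[
\begin{array}{c|cc}
&\alpha_k=1&\alpha_k<1\\\hline
\text{SOL}&\mathcal H_1(x^k;d^k)&\max\{\mathcal H_0(x^k;d^k),\mathcal H_0(x^k;s^k/\theta)\}\\
\text{NC}&0&\mathcal H_0(x^k;s^k/\theta)
\end{array}
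\]
(The analysis uses this $\sigma_k$ for both methods.) Algorithm~2 sets $\gamma_{k+1}=2\gamma_k$ if
step $k$ is slow and
\begin{equation}\label{double}
f(x^k)-f(x^{k+1})<\frac{\eta(1-\eta)\theta}{400}\,\frac{\|g_k\|^2}{\varepsilon_k}\quad\text{(SOL)},
\qquad\quad\alpha_k<\frac\theta{\gamma_k}\quad\text{(NC)},
\end{equation}
and $\gamma_{k+1}=\gamma_k$ otherwise.\footnote{The SOL test is printed with $\varepsilon_k^{1/2}$
in Algorithm~2 of \citet{ZZH}, but their proofs use $\varepsilon_k$, as we do. Where their
pseudocode makes no assignment to $\sigma_k$ or $\gamma_{k+1}$, we leave $\gamma_k$ unchanged.}

\subsection{Global complexity bound}
Let $0<\epsilon\le1$ and $\K=\{k:\|g_j\|>\epsilon\text{ for all }j\le k\}$. Replacing $H_f$ by
$\max\{H_f,\gamma_0\}\le\gamma_0H_f$ affects only $C$, so we assume $H_f\ge\gamma_0$. The natural
units of length and curvature are
\begin{equation}\label{units}
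r=(\epsilon/H_f)^{\frac1{1+\nu}}\le1,\qquad\lambda=\epsilon/r=H_fr^\nu\ge r.
\end{equation}
The quantity in \eqref{main} equals $\Delta_f/(\epsilon r)$, so we aim at a descent of order
$\epsilon r$ per iteration on average. The first two lemmas concern a single step.

\begin{lemma}\label{lem:step}
At every iteration, $[x^k,x^k+d^k]\subseteq\mathcal X$, the line search ends,
$f(x^{k+1})\le f(x^k)$ and $\sigma_k\le H_f$. In addition:
\begin{enumerate}[{\rm (i)}]
\item a certified step has $f(x^k)-f(x^{k+1})\ge\frac\eta2\varepsilon_k\|s^k\|^2$;
\item if \eqref{test} fails at $t\in(0,1]$, then
$\mathcal H_0(x^k;td^k)\|td^k\|^\nu\ge(1-\eta)\varepsilon_k$;
\item a full Newton step has
$\|g_{k+1}+2\varepsilon_ks^k\|\le(\varepsilon_k/4+\sigma_k\|s^k\|^\nu)\|s^k\|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:slow}
The updates of $\gamma_k$ have the following properties.
\begin{enumerate}[{\rm (i)}]
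\item Algorithm~2 doubles $\gamma_k$ only if $\varepsilon_k^{1+\nu}\le2H_f\|g_k\|^\nu$.
\item In both methods, $\gamma_{k+1}^{1-p}\epsilon^p\le3\lambda$ for all $k\in\K$.
\item In both methods, a slow step with $\gamma_{k+1}<2\gamma_k$ has
$f(x^k)-f(x^{k+1})\ge c\min\{\|g_k\|^2/\varepsilon_k,1\}$.
\end{enumerate}
\end{lemma}

Cut $\K$ just before each slow step, and call the pieces \emph{blocks}. In a block
$\{a,\dots,b-1\}$, all steps after the first are fast. The block is \emph{regular} if step $a$ is
slow and $f(x^a)-f(x^{a+1})\ge c\|g_a\|^2/\varepsilon_a$, with $c$ from Lemma~\ref{lem:slow}(iii).
By that lemma, few blocks are irregular. The key fact is that the length of a regular block is
controlled by its own descent. Put
\[
\ell_\epsilon=\log(4+U_g/\epsilon),\qquad N_\epsilon=\min\{n,\log\ell_\epsilon\}\ge1.
\]

\begin{lemma}\label{lem:block}
Every regular block $\{a,\dots,b-1\}$ satisfies
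$b-a\le CN_\epsilon\,\big(f(x^a)-f(x^b)\big)/(\epsilon r)$.
\end{lemma}

The idea is as follows. If the descent is small, the iterates stay near $x^a$, so $g_{k+1}$ is
close to $H_a(x^{k+1}-x^a)$. A large $g_{k+1}$ therefore has little weight on eigenvalues of $H_a$
of small modulus. It is also roughly parallel to $-s^k$, which has little weight on eigenvalues of
very large modulus. So some eigenvalue lies in between. As the gradient shrinks, this window moves
down through the spectrum, which has only $n$ points. Summing over blocks gives the main theorem.

\begin{theorem}\label{thm:global}
Under Assumptions~\ref{as:1} and~\ref{as:2}, Algorithms~1 and~2 both satisfy
\[
|\K|\le\Delta_fH_f^{\frac1{1+\nu}}\epsilon^{-\frac{2+\nu}{1+\nu}}\qquad
\text{for all sufficiently small }\epsilon,
\]
and indeed $|\K|=o\big(\epsilon^{-(2+\nu)/(1+\nu)}\big)$. Moreover, for every $\epsilon\in(0,1]$,
\begin{equation}\label{explicit}
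|\K|\le CN_\epsilon\,\Delta_fH_f^{\frac1{1+\nu}}\epsilon^{-\frac{2+\nu}{1+\nu}}
+C\big(\Delta_f+\log(3H_f/\epsilon)\big)\ell_\epsilon .
\end{equation}
\end{theorem}

In the first assertion, how small $\epsilon$ must be depends on $f$. The next result shows that
neither this dependence nor the factor $N_\epsilon$ in \eqref{explicit} can be avoided in general.
It plays no part in the proofs of the theorems.

\begin{proposition}\label{prop:sharp}
Let $\nu=\gamma_0=1$. There are absolute constants $L,M>1$ such that, for every $n\ge2$ and
$0<\epsilon\le L^{-8^{n-1}}$, some $f$ on $\mathbb R^n$ satisfies Assumptions~\ref{as:1}
and~\ref{as:2} with $x^0=0$ and $\Delta_f=H_f=U_g=U_H=M$, and both methods have
$|\K|\ge n\,\epsilon^{-3/2}$.
\end{proposition}

At $\epsilon=L^{-8^{n-1}}$, the dimension $n$ has the order of $\log\log(1/\epsilon)$, so the
example matches both terms in the definition of $N_\epsilon$.

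\subsection{Local superlinear convergence}
Near a nondegenerate minimizer, a damped Newton step reduces the distance to the minimizer however
large the damping is. Hence a small ball is invariant before anything is known about $\gamma_k$,
and the usual inexact Newton argument \citep{DES} applies to both methods.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $\nabla f(x^*)=0$ and
$\nabla^2f(x^*)\succeq\mu I$ with $\mu>0$. There is $\delta>0$ such that, once an iterate lies in
$B_\delta(x^*)$, all later iterates stay there and converge to $x^*$, with
$\|x^{k+1}-x^*\|=\mathcal O(\|x^k-x^*\|^{1+\min\{\nu,p\}})$. This order is $\frac{1+2\nu}{1+\nu}$
for Algorithm~1 and $\min\{1+\nu,\frac32\}$ for Algorithm~2.
\end{theorem}

\section{Conclusion}\label{sec:con}
The global complexity of both adaptive Newton-CG methods reduces to one estimate for a run of
steps that halve the gradient. Such a run is paid for by descent or by eigenvalues of the Hessian
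at its starting point. This proves \eqref{main} for every problem satisfying the assumptions, and
it identifies $\min\{n,\log\log(1/\epsilon)\}$ as the worst-case overhead when $\nu=1$. We have not
examined whether this overhead is also attained for $\nu<1$.

\appendix
\section{Appendix}\label{app:proofs}
Put $\rho_k=\|g_k\|/\varepsilon_k=(\|g_k\|/\gamma_k)^{1-p}$. By \eqref{sol} and the Cauchy--Schwarz
inequality, every SOL direction has $\|d^k\|\le\rho_k$.

\subsection{Proof of Lemma~\ref{lem:step}}
Assume inductively that $x^k\in\mathscr L$. Then $\|d^k\|\le\rho_k\le\max\{1,U_g\}$ for SOL and
$\|d^k\|\le U_H$ for NC. So $[x^k,x^k+d^k]\subseteq\mathcal X$, and the normalized Taylor errors
along this segment are at most $H_f$. For $t\in(0,1]$, the model change
$tg_k\T d^k+\frac{t^2}2(d^k)\T H_kd^k$ is at most $-\frac{t^2}2\|d^k\|^3$ for NC. For SOL it equals
\[
\big(t-\tfrac{t^2}2\big)g_k\T d^k-t^2\varepsilon_k\|d^k\|^2\le-t\varepsilon_k\|d^k\|^2 .
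\]
The true change in $f$ exceeds the model change by at most
$\frac12\mathcal H_0(x^k;td^k)\|td^k\|^{2+\nu}$. Failure of \eqref{test} at $t$ thus implies
\begin{equation}\label{fail}
\mathcal H_0(x^k;td^k)\|td^k\|^\nu\ge
\begin{cases}2(1-\eta)\varepsilon_k/t&\text{(SOL)},\\(1-\eta)\|d^k\|&\text{(NC)}.\end{cases}
\end{equation}
This gives (ii) and shows that small $t$ pass the test. Part (i) is read off from \eqref{test} and
\eqref{nc}. A shortcut does not increase $f$ either, so $x^{k+1}\in\mathscr L$. For (iii), write
\[
g_{k+1}+2\varepsilon_ks^k=\big((H_k+2\varepsilon_kI)s^k+g_k\big)+\big(g_{k+1}-g_k-H_ks^k\big)
\]
and use \eqref{sol} with $\zeta_k\le1/2$.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:slow}}
Consider a slow full Newton step with $\sigma_k\rho_k^\nu\le2\varepsilon_k$. Lemma~\ref{lem:step}(iii)
gives $\|g_k\|/2<\|g_{k+1}\|\le\frac{17}4\varepsilon_k\|s^k\|$, so $\|s^k\|\ge\rho_k/9$. By
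Lemma~\ref{lem:step}(i), such a step has
\begin{equation}\label{unit}
f(x^k)-f(x^{k+1})\ge\tfrac{\eta}{162}\|g_k\|^2/\varepsilon_k .
\end{equation}

\noindent\textbf{Statement (i).} Suppose that step $k$ is slow and $\varepsilon_k>2H_f\rho_k^\nu$.
We check that \eqref{double} fails, using $\eta\le1/2$. For SOL, Lemma~\ref{lem:step}(ii) shows
that $t=1$ passes the test, so \eqref{unit} applies. For NC, either $\alpha_k=1$, or \eqref{fail}
at $t=\alpha_k/\theta$ gives
\[
(\alpha_k/\theta)^\nu\ge\frac{\|d^k\|^{1-\nu}}{2H_f}\ge\frac{\varepsilon_k^{1-\nu}}{2H_f}
>(\rho_k/\varepsilon_k)^\nu=\gamma_k^{-\nu}.
\]

\noindent\textbf{Statement (ii).} In Algorithm~1, $\gamma_{k+1}\le H_f$ and
$H_f^{1-p}\epsilon^p=\lambda$. In Algorithm~2, $\gamma_0\le H_f\le\lambda^2/\epsilon$, and by (i) a
doubling at $k\in\K$ requires
\[
\gamma_k=\varepsilon_k^2/\|g_k\|\le(2H_f)^{\frac2{1+\nu}}\epsilon^{-\frac{1-\nu}{1+\nu}}
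\le4\lambda^2/\epsilon .
\]
Hence $\gamma_{k+1}\epsilon\le8\lambda^2$ throughout $\K$.

\medskip\noindent\textbf{Statement (iii).} By Lemma~\ref{lem:step}(i), the claim holds whenever
$\|s^k\|\ge c\rho_k$. In Algorithm~2, condition \eqref{double} fails. For SOL this is the claim,
and for NC it gives $\|s^k\|\ge\theta\varepsilon_k/\gamma_k=\theta\rho_k$.

In Algorithm~1, $\sigma_k\rho_k^\nu\le2\gamma_k\rho_k^\nu=2\varepsilon_k$, so \eqref{unit} covers
full Newton steps. If $\alpha_k<1$, Lemma~\ref{lem:step}(ii) gives
$\|s^k/\theta\|^\nu\ge(1-\eta)\rho_k^\nu/2$. An NC step with $\alpha_k=1$ has
$\|s^k\|\ge\varepsilon_k\ge\rho_k^\nu$. Then $\|s^k\|\ge\rho_k$ if $\rho_k\le1$, and
$\varepsilon_k\|s^k\|^2\ge1$ otherwise.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:block}}
\textbf{Step 1: change of units.} Divide lengths by $r$, gradients by $\epsilon$, function values
by $\epsilon r$, and Hessians and $\varepsilon_k$ by $\lambda$, keeping the same symbols. That is,
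we describe the same iterates in terms of $f(r\,\cdot)/(\epsilon r)$. The tolerance and the
H\"older modulus become $1$. Relation \eqref{sol} and parts (i)--(iii) of Lemma~\ref{lem:step} are
homogeneous and remain valid, now with $\mathcal H_0,\sigma_k\le1$. The NC bound
$\|d^k\|\ge\varepsilon_k$ also remains valid, because $\lambda\ge r$.

Write $u_k=\|g_k\|$ and $E=f(x^a)-f(x^b)$. We must show $b-a\le CN_\epsilon E$. Within the block,
$u_k>1$ and $\varepsilon_k=\kappa_ku_k^p$, where $\kappa_a\le\kappa_k\le3$ by the monotonicity of
$\gamma_k$ and Lemma~\ref{lem:slow}(ii). Regularity gives $E\ge cu_a/\kappa_a$, so each of $1$,
$u_a$ and $1/\kappa_a$ is at most $CE$. By Lemma~\ref{lem:step}(i), a certified step has
\[
\|s^k\|\le\big(2E/(\eta\varepsilon_k)\big)^{1/2}\le CEu_k^{-p/2}.
\]
Also $\sum_{k=a}^{b-1}u_k^{-p/2}\le C$, since $u_k\ge2^{b-1-k}$ for $a<k<b$. We can therefore fix
$A=CE$ with $A\ge\max\{20,1/\theta,1/(1-\eta)\}$ such that, within the block,
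\begin{itemize}
\item $u_a\le A$ and $u_k^p/A\le\varepsilon_k\le3\sqrt{u_k}$;
\item the certified steps have total length at most $A$, and each has $\|s^k\|\le Au_k^{-p/2}$.
\end{itemize}
If steps $a,\dots,k-1$ are certified, integrating $\nabla^2f$ along the polygon $x^a,\dots,x^k$
gives
\begin{equation}\label{lin}
\|x^k-x^a\|\le A,\qquad\|g_k-H_j(x^k-x^a)\|\le u_a+A^{1+\nu}\le2A^2\qquad(a\le j\le k).
\end{equation}

Call an index $k$ with $a<k<b$ \emph{high} if $u_k^p\ge A^5$. Then $\varepsilon_k\ge A^4$ and
$u_k\ge A^{10}$. Since all steps after $a$ are fast, the high indices are $a+1,\dots,a+m$ for some
$m\ge0$, and the block has at most $2+(5/p)\log A\le CE$ other indices. As $1\le CE$, it remains
to prove $m\le CN_\epsilon$.

\medskip\noindent\textbf{Step 2: high steps are certified.} If not, let $k$ be the first
exception. It is a shortcut of Algorithm~2, so $p=1/2$ and $u_k\le A^2\varepsilon_k^2$.
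Lemma~\ref{lem:step}(ii) gives $\|d^k\|^\nu\ge\varepsilon_k/2>1$, whence
$\|d^k\|\ge\varepsilon_k/2$. By \eqref{sol}, $\|d^k\|\le u_k/\varepsilon_k$ and
$\|H_kd^k\|\le u_k+\frac94\varepsilon_k\|d^k\|\le\frac{13}4u_k$. Now \eqref{lin} with $j=k$ yields
\[
\varepsilon_k^3/4\le\varepsilon_k\|d^k\|^2\le-g_k\T d^k\le A\|H_kd^k\|+2A^2\|d^k\|
\le4Au_k\le4A^3\varepsilon_k^2 .
\]
This contradicts $\varepsilon_k\ge A^4>16A^3$.

\medskip\noindent\textbf{Step 3: superlinear decay.} Let $k$ be high. By Step~2, $\|s^k\|\le1/A$.
Backtracking would give $(1-\eta)\varepsilon_k\le\|s^k/\theta\|^\nu\le1$, and an NC step with
$\alpha_k=1$ would give $\varepsilon_k\le\|s^k\|\le1$. Both contradict $\varepsilon_k\ge A^4$. So
$k$ is a full Newton step, and Lemma~\ref{lem:step}(iii) gives
$\|g_{k+1}+2\varepsilon_ks^k\|\le\frac12\varepsilon_k\|s^k\|$. Consequently,
\begin{equation}\label{decay}
u_{k+1}\le\tfrac52\varepsilon_k\|s^k\|\le\min\{\sqrt{u_k},\,u_k\|s^k\|\},\qquad
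-g_{k+1}\T s^k\ge\tfrac32\varepsilon_k\|s^k\|^2\ge\tfrac35u_{k+1}\|s^k\| .
\end{equation}
Along the high indices, $\log u_k$ thus at least halves at each step and stays in
$[1,\ell_\epsilon]$. Hence $m\le1+\log\ell_\epsilon$.

\medskip\noindent\textbf{Step 4: counting eigenvalues.} Let $k-1$, $k$ and $k+1$ be high. We claim
that $H_a$ has an eigenvalue with modulus in $(u_{k+2},u_{k-1})$. Put $s=s^k$ and $w=x^{k+1}-x^a$.
Apply \eqref{lin} with $j=a$ at $k$ and at $k+1$. Since $2A^2\le u_{k+1}/10$, together with
\eqref{decay} this gives
\[
\|w\|\le A,\qquad\|H_aw\|\le2u_{k+1},\qquad\|H_as\|\le2u_k,\qquad|s\T H_aw|\ge\tfrac12u_{k+1}\|s\| .
\]
If the claim fails, each eigenvalue has modulus at most $u_{k+2}$ or at least $u_{k-1}$. Splitting
$s\T H_aw$ over the two corresponding invariant subspaces, we get
\[
|s\T H_aw|\le u_{k+2}\|s\|\|w\|+\|H_as\|\|H_aw\|/u_{k-1}.
\]
By \eqref{decay}, $u_{k+2}\le\sqrt{u_{k+1}}$ and $u_{k-1}\|s\|\ge u_k^2\|s\|\ge u_ku_{k+1}$.
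Dividing by $u_{k+1}\|s\|$ therefore gives
\[
\frac12\le\frac{Au_{k+2}}{u_{k+1}}+\frac{4u_k}{u_{k-1}\|s\|}
\le\frac A{\sqrt{u_{k+1}}}+\frac4{u_{k+1}},
\]
which is impossible because $u_{k+1}\ge A^{10}$. This proves the claim.

Two intervals $(u_{k+2},u_{k-1})$ are disjoint when their indices differ by at least $3$. Each of
the $n$ eigenvalues thus serves at most three indices $k$, and $m\le3n+2$. With Step~3, this gives
$m\le CN_\epsilon$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:global}}
Gradient norms on $\K$ lie in $(\epsilon,U_g]$, so every block has at most $2\ell_\epsilon$
elements. By Lemma~\ref{lem:slow}(iii), an irregular block starts at $0$, or at a step with
$\gamma_{k+1}\ge2\gamma_k$, or at a step with descent at least $c$. Lemma~\ref{lem:slow}(ii) gives
$\gamma_{k+1}\le(3H_f/\epsilon)^2$ on $\K$. There are therefore at most
$1+2\log(3H_f/\epsilon)+\Delta_f/c$ irregular blocks. By Lemma~\ref{lem:block}, the regular blocks
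have total length at most $CN_\epsilon\Delta_f/(\epsilon r)$. This proves \eqref{explicit}.

If the method stops, $|\K|$ is bounded. Otherwise let $f_\infty=\lim_kf(x^k)$ and fix $j$. The
irregular blocks and the blocks that start before $j$ have total length
$\mathcal O(\log^2(1/\epsilon))$. The remaining blocks have total descent at most
$f(x^j)-f_\infty$. Since $N_\epsilon\le n$, Lemma~\ref{lem:block} gives
\[
\limsup_{\epsilon\to0}\ \epsilon^{\frac{2+\nu}{1+\nu}}|\K|
\le CnH_f^{\frac1{1+\nu}}\big(f(x^j)-f_\infty\big).
\]
Letting $j\to\infty$ proves the $o$-estimate. The first assertion follows when $\Delta_f>0$. When
$\Delta_f=0$, the point $x^0$ is a minimizer and $\K$ is empty.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:local}}
Choose $\delta\le1/2$ and $L_g$ with $\frac\mu2I\preceq\nabla^2f\preceq L_gI$ on $B_\delta(x^*)$. We
shall shrink $\delta$ independently of $k$ and $\gamma_k$. Let $x^k\in B_\delta(x^*)$ and
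$e^k=x^k-x^*\neq0$. The ball lies in $\mathcal X$, since $2\delta\le r_d$. As $H_k\succ0$, the type
is SOL, and \eqref{sol} gives $\|d^k\|\le2\|g_k\|/\mu\le2L_g\delta/\mu$. For small $\delta$,
\[
f(x^k+d^k)-f(x^k)\le-\big(2\varepsilon_k+\tfrac\mu4-\tfrac12H_f\|d^k\|^\nu\big)\|d^k\|^2
\le-2\varepsilon_k\|d^k\|^2,
\]
so $\alpha_k=1$. The residual $\xi=(H_k+2\varepsilon_kI)d^k+g_k$ has
$\|\xi\|\le\zeta_k\|g_k\|\le\|g_k\|^{1+p}$, and
\[
(H_k+2\varepsilon_kI)e^{k+1}=2\varepsilon_ke^k+(H_ke^k-g_k)+\xi,\qquad
\|H_ke^k-g_k\|\le H_f\|e^k\|^{1+\nu}.
\]
With $q=\min\{\nu,p\}$ and $D=H_f+L_g^{1+p}$, it follows that
\begin{equation}\label{contract}
\|e^{k+1}\|\le\frac{2\varepsilon_k+D\|e^k\|^q}{2\varepsilon_k+\mu/2}\,\|e^k\| .
\end{equation}
Requiring $D\delta^q\le\mu/4$ makes the ball invariant.

Algorithm~1 has $\gamma_k\le H_f$. If Algorithm~2 doubled $\gamma_k$ inside the ball, then
Lemma~\ref{lem:slow}(i) would give $\varepsilon_k^{1+\nu}\le2H_f(L_g\delta)^\nu$. For small
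$\delta$, Lemma~\ref{lem:step}(iii) would then give
\[
\|g_{k+1}\|\le\big(\tfrac94\varepsilon_k+H_f\|d^k\|^\nu\big)\tfrac2\mu\|g_k\|\le\|g_k\|/2,
\]
whereas only slow steps double $\gamma_k$. So $\gamma_k$ is bounded in both methods, and
$\varepsilon_k=\mathcal O(\|e^k\|^p)$. The fraction in \eqref{contract} is then bounded away from
$1$, which gives $e^k\to0$, and it is $\mathcal O(\|e^k\|^q)$.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:sharp}}
We construct $F$ and set $f(x)=\epsilon^{3/2}F(x/\sqrt\epsilon)$. Since $\nu=1$, a run on $f$ is a
rescaled run on $F$ with tolerance $1$, except that the CG accuracy now satisfies
$\zeta_k\le\sqrt{\epsilon u}$, where $u=\|\nabla F(x^k)\|$. Let
\[
m=n-1,\quad a_i=L^{8^{i-1}},\quad\Lambda={\rm diag}(a_1^3,\dots,a_m^3),\quad
v=(a_1^{-2},\dots,a_m^{-2}),\quad T=\lceil\epsilon^{-3/2}\rceil,
\]
so that $\epsilon\le a_m^{-8}$. Below, $L$ is large, and $o(1)$ refers to $L\to\infty$, uniformly
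in everything else.

For $x=(\tau,z)\in\mathbb R\times\mathbb R^m$, put $Q(x)=-4\tau+\frac12z\T\Lambda z$ and
$y=\Lambda z$. Say that $x$ is in \emph{state} $j$ if $a_i/2\le y_i\le a_i$ for $i\le j$ and
$|y_i|\le1/a_i$ for $i>j$. Fix a smooth $\psi$ that equals $1$ near $0$ and vanishes on
$[1/4,\infty)$. The \emph{bump} at a point $\bar x$ in state $0$ is the function
\[
\psi(\|x-\bar x\|^2)\big(-(v+\bar y)\T(z-\bar z)-\tfrac54(\tau-\bar\tau)^2\big).
\]
It is supported in $B_{1/2}(\bar x)$, and its derivatives of orders $0$ to $3$ are bounded by an
absolute constant. Adding it to $Q$ keeps the value at $\bar x$, and makes the gradient there
$-(4,v)$ and the Hessian ${\rm diag}(-\frac52,\Lambda)$. Starting at $\bar x$ with $\gamma_k=1$,
either method performs the following cycle.

\medskip\noindent\textbf{One NC step.} The gradient has Rayleigh quotient $-\frac52+o(1)$, while
$\varepsilon_k=2+o(1)$. So capped CG stops at its first test, and $d^k=(\frac58+o(1))(4,v)$. At
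$x^k+d^k$, the coordinate $\tau$ has grown by $\frac52+o(1)$ and $y_i=(\frac58+o(1))a_i$, which is
state $m$. Since $z\T\Lambda z=o(1)$ in every state, the descent is
$10+o(1)>\frac12\|d^k\|^3$. Thus $\alpha_k=1$ and $\gamma_{k+1}=1$.

\medskip\noindent\textbf{Then $m$ fast steps.} Off the bumps, the Hessian is positive semidefinite,
so the type is SOL. If the objective also agrees with $Q$ in value at $x^k+d^k$, then $\alpha_k=1$
by Lemma~\ref{lem:step}(ii). In every state $u\le2a_m$, so the residual $(\xi_0,\dots,\xi_m)$ in
\eqref{sol} has norm at most $\epsilon^{1/2}u^{3/2}\le a_m^{-2}$. The step is
\begin{equation}\label{dyn}
\tau^+=\tau+\frac{4+\xi_0}{2\sqrt u},\qquad y_i^+=(1-\pi_i)y_i+\pi_i\xi_i,\qquad
\pi_i=\frac{a_i^3}{a_i^3+2\sqrt u}.
\end{equation}
In state $j\ge1$ we have $a_j/2\le u\le2a_j$, and \eqref{dyn} gives:
\begin{itemize}
\item for $i>j$, $|y_i^+|\le1/a_i$;
\item for $i=j$, $|y_j^+|\le3a_j^{-3/2}+a_m^{-2}\le1/a_j$;
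\item for $i<j$, $\pi_i\le a_{j-1}^3/\sqrt{a_j}=1/a_{j-1}$, and so $(1-2/a_{j-1})y_i\le y_i^+\le y_i$.
\end{itemize}
Since $\prod_j(1-2/a_j)=1-o(1)$, each $y_i$ stays above $a_i/2$ until state $i$ is left. The method
therefore passes through the states $m,m-1,\dots,0$. These steps are fast and have $\sigma_k=0$, so
$\gamma_k$ stays $1$. Each increases $\tau$, by $o(1)$ in total.

\medskip\noindent\textbf{One more SOL step.} In state $0$ we have $u=4+o(1)$, so \eqref{dyn}
increases $\tau$ by $1+o(1)$ and preserves the state. Put the next bump at the endpoint. This keeps
the value there and changes the gradient by $o(1)$. Hence $\alpha_k=1$, $\sigma_k=o(1)$, and the
descent $4+o(1)$ violates \eqref{double}. Again $\gamma_{k+1}=1$.

\medskip
Run $T$ cycles from $x^0=0$, and let $F$ be the sum of $Q$, the $T+1$ bumps, and
$\max\{\tau-4T,0\}^3$. A cycle advances $\tau$ by $\frac72+o(1)$, so $\tau<4T$ throughout. The
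increments of $\tau$ also show that the bumps have disjoint supports, each containing no iterate
but its center. All trial points are iterates, so the run on $F$ is the one described. Its first
$(m+2)T$ iterates have $u\ge4$, and hence $|\K|\ge n\epsilon^{-3/2}$.

Finally, $\nabla^2F$, and with it $\nabla^2f$, is Lipschitz on $\mathbb R^n$ with an absolute
constant. On the set $\{F\le F(0)=0\}$,
\[
\tfrac12z\T\Lambda z+\max\{\tau-4T,0\}^3\le4\tau+\mathcal O(1).
\]
So this set is compact, and on it $-\mathcal O(1)\le\tau\le4T+\mathcal O(T^{1/3})$ and
$z\T\Lambda z=\mathcal O(T)$. Since $\|\Lambda\|\le T^{1/3}$, we get $|F|=\mathcal O(T)$,
$\|\nabla F\|=\mathcal O(T^{2/3})$ and $\|\nabla^2F\|=\mathcal O(T^{1/3})$ there, with absolute
constants. Multiplying by $\epsilon^{3/2}$, $\epsilon$ and $\epsilon^{1/2}$, respectively, shows
that one absolute constant $M$ can serve as $\Delta_f$, $U_g$, $U_H$ and $H_f$.\hfill$\Box$

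\section{Capped conjugate gradient method}\label{app:cg}
Capped CG \citep[Algorithm~1]{ROW} takes a symmetric matrix $H$, a vector $g\ne0$, a damping
$\varepsilon>0$ and an accuracy $\zeta\in(0,1)$. Its first test returns $d=-g$ with type NC if
$g\T Hg<-\varepsilon\|g\|^2$. Otherwise it runs CG from the origin on $(H+2\varepsilon I)d=-g$. By
Lemma~1, Theorem~2 and Lemma~3 of \citet{ROW}, it stops with one of the following outputs:
\begin{itemize}
\item type SOL: a CG iterate $d$ with $d\T(H+2\varepsilon I)d\ge\varepsilon\|d\|^2$ and
$\|(H+2\varepsilon I)d+g\|\le\frac12\zeta\varepsilon\|d\|$;
\item type NC: a vector $d\neq0$ with $d\T Hd\le-\varepsilon\|d\|^2$.
\end{itemize}
These are facts of linear algebra. They are stated there for $\varepsilon<1$, and multiplying
$H,g,\varepsilon$ by a common factor gives the general case.

A CG iterate is orthogonal to its residual, which supplies the equality in \eqref{sol}. For type
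NC, both methods take $d^k=\pm|d\T Hd|\,d/\|d\|^3$, with the sign chosen so that $g\T d^k\le0$. This
gives \eqref{nc}.

\end{document}
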